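# ON SEQUENTIAL PROJECTION ONTO CONVEX CONSTRAINTS TAKEN IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

UDC 519.8

Sequential projection was suggested by Ermol'ev [1, Note 2] as an easier substitute for direct projection in the method of stochastic quasi-gradients. A point is projected onto $D_1$, the result onto $D_1\cap D_2$, and so on through $m$ closed convex sets with a common point. Here we ask how many of these projections actually move the point, on the average, when the sets are taken in random order. In the worst case the answer is of order $\ln m$ in the plane and exactly $m$ in three or more dimensions. For any class of closed convex sets in $R^n$, with the worst case taken also over a convex initial domain, the growth is either at most logarithmic or linear. For linear inequalities it is logarithmic in every fixed dimension.

## FUNDAMENTAL DEFINITIONS

Let $P_K(x)$ denote the point of a closed convex set $K\subset R^n$ nearest to $x$. Suppose that we are given a closed convex initial domain $K_0$, a point $x^0\in K_0$, and closed convex sets $D_1,\dots,D_m$ having a common point in $K_0$. Sequential projection is the process

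$$K_t=K_{t-1}\cap D_t,\qquad x^t=P_{K_t}(x^{t-1}),\qquad t=1,\dots,m. \tag{1}$$

For every $y\in K_m$ the distance $\|y-x^t\|$ is nonincreasing. Thus $\{x^t\}$ is a Fejér sequence with respect to $K_m$ which ends in $K_m$. For this reason the map $x^0\mapsto x^m$ can serve as the operator $\pi$ of [1], whatever the order of the sets.

Step $t$ is called *active* if $x^{t-1}\notin D_t$. An inactive step requires only the checking of one constraint, while an active step requires projection onto an intersection. In a prescribed order all the steps may be active, as they are for $x^0=0$ and the half-spaces $\{x:x_1\ge i\}$, $i=1,\dots,m$. If these half-spaces are shuffled, only the records are active, and their expected number is $H_m=1+\frac12+\dots+\frac1m$.

Let $\mathfrak C$ be a class of nonempty closed convex sets in $R^n$. We denote by $N(m)$ the supremum of the expected number of active steps when a list of $m$ sets from $\mathfrak C$ is taken in uniformly random order. The supremum extends over all $K_0$, $x^0$ and lists as above, with repetitions allowed. Restarting the process from $K_m$ and $x^m$, we obtain

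$$N(m+m')\le N(m)+N(m'). \tag{2}$$

Below, $\mathbf M$ is the mathematical expectation, $(x,y)$ is the scalar product, and $C,C_1,\dots$ are absolute constants. We shall often use the following property of closed convex sets:

$$\text{if } P_K(x)\in K'\subset K,\ \text{ then } P_{K'}(x)=P_K(x). \tag{3}$$

The next lemma is well known.

**LEMMA 1.** If a convex set $G$ does not meet $K_t$, then there is a set $I\subset\{1,\dots,t\}$ of at most $n$ indices such that $G$ does not meet $K_I=K_0\cap\bigcap_{i\in I}D_i$.

Indeed, by Helly's theorem some $n+1$ or fewer of the sets $G,K_0\cap D_1,\dots,K_0\cap D_t$ have empty intersection. Since $K_t\ne\varnothing$, the set $G$ is among them. ∎

Taking for $G$ the open ball with center $x$ and radius $\|x-P_{K_t}(x)\|$, we find that $P_{K_I}(x)=P_{K_t}(x)$. Such an $I$ is called a *basis* of this projection.

It follows that the direct projection $P_{K_t}(x^0)$ changes at step $t$ with probability at most $n/t$. In fact, once the first $t$ sets are known up to order, we can fix a basis, and a change occurs only if the last set belongs to it. The expected number of changes is therefore at most $nH_m$. This is the backwards analysis of Seidel [2]; see also the sampling lemma of [3] and the scenario bound of [4]. The argument does not apply to (1), because $x^t$ depends on the order of the sets already taken.

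The process (1) is also known as the greedy algorithm for chasing nested convex bodies. The length of its path was estimated in [5], but the length gives no bound on the number of active steps. For half-spaces, the theorem on $\varepsilon$-nets [6, 7] gives $N(m)=O(n\ln^2m)$. The extra logarithm in estimates of this kind has been removed for rules whose sets of violated constraints decrease monotonically [8], and for stable compression schemes of bounded size [9]. In (1), however, a constraint not yet taken may be satisfied now and violated later, and each active step may add to the constraints on which the point depends. For general convex sets with $n\ge2$ we know of no earlier estimate.

## SEQUENTIAL PROJECTION IN THREE DIMENSIONS

**THEOREM 1.** For every $n\ge3$ and every $m$ there are convex polytopes $D_1,\dots,D_m\subset R^n$ with a common interior point, and a point $x^0$, such that for $K_0=R^n$ all $m$ steps are active in each of the $m!$ orders. In particular, $N(m)=m$ for the class of all closed convex sets in $R^n$.

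The construction repeats one local operation.

**LEMMA 2.** Let $x\ne v$ be points of $R^3$, and let $k\ge1$, $\delta>0$. Then there are points $x_j\ne v_j$, $j=1,\dots,k$, all within distance $\delta$ of $v$, such that the angle between $x_j-v_j$ and $x-v$ is less than $\delta$, and

$$(x-x_j,\ v_l-x_j)<0\quad\text{for all } j,l, \tag{4}$$

$$(x_j-v_j,\ y-v_j)<0\quad\text{for } y\in\{x_l,v_l\},\ l\ne j. \tag{5}$$

To prove this, assume that $v=0$ and put $e=x/\|x\|$. Choose distinct unit vectors $u_1,\dots,u_k$ orthogonal to $e$; it is here that the third dimension is needed. Fix $\lambda>0$ with $\arctan\lambda<\delta$, and put

$$v_j=r^2u_j,\qquad x_j=v_j+r^3(e+\lambda u_j).$$

As $r\to+0$, the left side of (4) is $-\|x\|r^3+O(r^4)$, and the left side of (5) is $-\lambda r^5\big(1-(u_j,u_l)\big)+O(r^6)$. Any sufficiently small $r$ is therefore suitable. ∎

We turn to the theorem. It is enough to take $n=3$, since for $n>3$ the polytopes can be multiplied by a cube.

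A *word* is a sequence of distinct indices from $\{1,\dots,m\}$. The *children* of a word $\alpha$ are the words $\alpha j$ with $j\notin\alpha$. The *initial segments* of $\alpha$ include the empty word and $\alpha$ itself. Starting from the empty word, we grow a tree by repeatedly adjoining all the children of one terminal word of length less than $m$. Every word $\alpha$ in the tree carries a point $x_\alpha$, and every terminal word carries an additional point $v_\alpha$. We maintain two conditions.

**(A)** For every word $\alpha j$ in the tree, $x_{\alpha j}\ne x_\alpha$ and

$$(x_\alpha-x_{\alpha j},\ y-x_{\alpha j})<0.$$

Here $y$ is any $v_\beta$ with $\beta$ terminal, or any $x_\beta$ with $\beta$ neither an initial segment nor a child of $\alpha$.

**(B)** For every terminal word $\alpha$, $x_\alpha\ne v_\alpha$ and

$$(x_\alpha-v_\alpha,\ y-v_\alpha)<0.$$

Here $y$ is any $v_\beta$ with $\beta\ne\alpha$ terminal, or any $x_\beta$ with $\beta$ not an initial segment of $\alpha$.

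At the start, any two distinct points satisfy these conditions. To adjoin the children of $\alpha$, we apply Lemma 2 to $x_\alpha,v_\alpha$. We call the resulting points $x_{\alpha j},v_{\alpha j}$ and discard $v_\alpha$. For small $\delta$ we have $x_{\alpha j}\neq x_\alpha$, and there are three kinds of new inequalities to check.

1. The word is old and the point $y$ is new. The inequality follows by continuity from the old one with $y=v_\alpha$.
2. The word $\alpha j$ is new and the point $y$ is old. Both (A) and (B) follow by continuity from the old condition (B) for $\alpha$. Indeed, $x_{\alpha j}$ and $v_{\alpha j}$ are close to $v_\alpha$, and the direction of $x_{\alpha j}-v_{\alpha j}$ is close to that of $x_\alpha-v_\alpha$.
3. Both the word and the point are new. Then (A) is (4), and (B) is (5).

The inequalities are strict and finite in number, so one $\delta>0$ serves for all of them.

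When the tree contains all words, choose a cube $Q$ centered at one of the points $v_\beta$, so small that all the inequalities (A) hold for $y\in Q$. Put

$$D_j=\operatorname{conv}\big(Q\cup\{x_\beta:\ j\in\beta\}\big),\qquad x^0=x_\varnothing .$$

Let $j\notin\alpha$. A word containing $j$ is not an initial segment of $\alpha$, and it is a child of $\alpha$ only if it equals $\alpha j$. Hence (A) gives $(x_\alpha-x_{\alpha j},y-x_{\alpha j})\le0$ for all $y\in D_j$, that is,

$$P_{D_j}(x_\alpha)=x_{\alpha j}\ne x_\alpha .$$

The point $x_{\alpha j}$ also belongs to every $D_i$ with $i\in\alpha$. By (3), it is the projection of $x_\alpha$ onto the intersection of these sets with $D_j$. Thus in the order $j_1,j_2,\dots$ the process passes through $x_{j_1},x_{j_1j_2},\dots$, and every step is active. ∎

*Note 1.* Suppose that the constraints are drawn independently and uniformly from these $m$ polytopes in $R^3$. Then $x^t$ violates every constraint not yet drawn, so it violates the next draw with probability at least $1-t/m$. For the direct projection this probability is at most $3/(t+1)$. The guarantee of [4] can therefore be lost entirely if the current point is corrected and not recomputed.

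## LOGARITHMIC OR LINEAR GROWTH

**THEOREM 2.** Let $\mathfrak C$ be any class of nonempty closed convex sets in $R^n$. Then either $N(m)\ge m/(8n)$ for all $m$, or there is a constant $c$, depending on $\mathfrak C$, such that $N(m)\le c\ln(m+1)$ for all $m$.

Thus a logarithmic estimate follows from the inequality $N(m)<m/(8n)$ for a single $m$. The proof compares two estimates. The first bounds the mass of the constraints violated during a time interval by the number of active steps. The second shows that only a small fraction of the draws from this mass are active.

It is convenient to sample with replacement. Fix $K_0$, $x^0$ and a list of $m$ sets. Let $\mu$ be the uniform distribution on the entries of the list, and let $D_1,D_2,\dots$ in (1) now be independent draws from $\mu$. Denote by $V(x)$ the collection of entries not containing $x$, and by $\nu(a,b)$ the number of active steps $t$ with $a<t\le b$. For a given integer $T\ge1$ put

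$$W_t=V(x^T)\cup\dots\cup V(x^t),\qquad q_t=\mu(W_t),\qquad t\ge T.$$

The following lemma applies the sampling argument of [3] to a whole segment of the path. A similar test of a new constraint against all intermediate solutions is used in [10] for a scheme that discards constraints.

**LEMMA 3.** If $T$ is even, then $T\,\mathbf Mq_{2T-1}\le2n\,\mathbf M\nu(T/2,2T)$.

For $T/2<i\le T$, let $x^{t,i}$ be the process obtained by replacing $D_i$ with $R^n$. Let $E_i$ be the event that $x^{t,i}\notin D_i$ for some $t$ with $T<t\le2T$. The points $x^{t,i}$, $t\ge i$, are independent of $D_i$ and have the same joint distribution as the points $x^{t-1}$. Hence $\mathbf P(E_i)=\mathbf Mq_{2T-1}$.

Choose a basis for each active step of the original process in $(T/2,2T]$. If $i$ belongs to none of these bases, then (3) and induction give $x^{t,i}=x^t$ for all $t\le2T$. In that case $E_i$ does not occur. Thus at most $n\nu(T/2,2T)$ of the $T/2$ events $E_i$ occur, and it remains to take expectations. ∎

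We next divide the path into blocks. Fix an integer $s\ge1$ and a number $0<\varepsilon\le1$. Let $\tau\ge T$ be a stopping time at which $q_\tau>0$. A draw made after $\tau$ is called *inner* if it belongs to $W_\tau$, and *outer* otherwise. Let $\theta$ be the time of the $s$-th inner draw. Let $\sigma$ be the first $t>\tau$ for which $q_t>(1+\varepsilon)q_\tau$, with $\sigma=\infty$ if there is none. The *block* beginning at $\tau$ consists of the steps $\tau<t\le\min(\theta,\sigma)$.

Let $X$ be the number of active steps in the block, and put

$$Y=\#\{t:\ \tau<t\le\theta,\ \ D_t\in W_{\min(t,\sigma)-1}\setminus W_\tau\}.$$

Every active outer draw in the block is counted in $Y$. The event $t\le\theta$ and the set $W_{\min(t,\sigma)-1}\setminus W_\tau$ are determined before step $t$, and this set has measure at most $\varepsilon q_\tau$. Writing $\mathbf M_\tau$ for the expectation conditional on the draws up to $\tau$, we therefore have

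$$X\le s+Y,\qquad \mathbf M_\tau Y\le\varepsilon q_\tau\mathbf M_\tau(\theta-\tau)=\varepsilon s. \tag{6}$$

**LEMMA 4.** Suppose that $s$ and $\varepsilon$ are such that $\mathbf M_\tau X\le s/(8n)$ for every block, for all $T$, $K_0$, $x^0$ and all lists from $\mathfrak C$. Then, with $b=1+s/(8n\varepsilon)$,

$$N(m)\le2+8b\ln(32nb)\,(1+2\log_2m). \tag{7}$$

Put $\kappa=s/(8n)$ and $a_k=\mathbf M\nu(2^k,2^{k+1})$, so that $a_0\le1$. Take $T=2^k$ with $k\ge1$, and put $u=T\,\mathbf Mq_{2T-1}$.

Let $\tau_0$ be the first $t\ge T$ with $q_t\ge1/T$, or $\infty$ if there is none. Each step in $(T,\min(\tau_0,2T)]$ is active with conditional probability less than $1/T$. These steps contribute at most 1 to $a_k$.

From $\tau_0$ onward we form consecutive blocks. Let $B$ be the number of them that begin before $2T$. All but the last of these end before $2T$, in one of two ways.

A block ending at its time $\theta$ contains $s$ steps with $D_t\in W_{t-1}$. The expected number of such steps in $(T,2T]$ is at most $u$.

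A block ending at its time $\sigma$ multiplies $q_t$ by more than $1+\varepsilon$. Since $q_{\tau_0}\ge1/T$ and $\ln(1+\varepsilon)\ge\varepsilon/2$, there are at most $(2/\varepsilon)\ln(1+Tq_{2T-1})$ such blocks.

Whether a block begins before $2T$ is known when it begins. The hypothesis and Jensen's inequality thus give

$$a_k\le1+\kappa\,\mathbf MB\le1+\kappa\Big(1+\frac us+\frac2\varepsilon\ln(1+u)\Big). \tag{8}$$

By Lemma 3, $u\le2n(a_{k-1}+a_k)$. For an arbitrary $l$ put $A=\max_{k\le l}a_k$. Then (8) yields

$$A\le b+\tfrac12A+2b\ln(1+4nA).$$

By concavity of the logarithm, $\ln(1+4nA)\le\ln(32nb)+(1+4nA)/(32nb)-1$. Substitution gives $A\le8b\ln(32nb)$. Consequently, for every $k$,

$$\mathbf M\nu(0,2^k)\le1+8bk\ln(32nb).$$

It remains to pass to random order. The entries of the list make their first appearances in uniformly random order, and a repeated entry changes neither $K_t$ nor $x^t$. For $k=\lceil2\log_2m\rceil$, the probability that some entry has not appeared by time $2^k$ is at most $m\exp(-m)$. The later steps therefore contribute at most $m^2\exp(-m)<1$ to the expectation. This proves (7). ∎

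We can now prove Theorem 2. Suppose that $N(m_0)<m_0/(8n)$ for some $m_0$. By (2), a sufficiently large multiple $s$ of $m_0$ satisfies $N(s)+1\le s/(8n)$. Put $\varepsilon=1/(s(s+1))$. By Lemma 4, it suffices to show that $\mathbf M_\tau X\le N(s)+1$.

We compare the block with a process in which the outer constraints are imposed in advance. Let $K'$ be the intersection of $K_\tau$ with all the outer draws in $(\tau,\theta]$. Since $V(x^\tau)\subset W_\tau$, we have $x^\tau\in K'$. Run (1) from the domain $K'$ and the point $x^\tau$ through the $s$ inner draws, and let $X'$ be the number of active steps of this auxiliary process.

Condition on the draws up to $\tau$, on the times of the inner draws, and on the outer draws. Then $K'$ is fixed, and the inner draws are independent with the common distribution $\mu(\,\cdot\mid W_\tau)$. In particular, their order is uniformly random, so $\mathbf M_\tau X'\le N(s)$.

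Suppose that $Y=0$, and let $\tau\le r<\min(\theta,\sigma)$. An outer draw $D_t$ with $t\le r$ contains $x^r$ by (1). An outer draw with $r<t\le\theta$ also contains $x^r$, since otherwise $D_t\in V(x^r)\subset W_{\min(t,\sigma)-1}$, contrary to $Y=0$. Hence $x^r\in K'$, and for $r>\tau$ property (3) gives

$$x^r=P_{K'\cap K_r}(x^{r-1}).$$

The set $K'\cap K_r$ is the intersection of $K'$ with the inner draws up to time $r$. By induction, the original and auxiliary processes are at the same point before every step of the block. No outer draw in the block is active, and so $X\le X'$.

If $Y\ge1$, then (6) gives $X\le(s+1)Y$. In either case $X\le X'+(s+1)Y$, whence

$$\mathbf M_\tau X\le N(s)+(s+1)\varepsilon s=N(s)+1.$$

Theorem 2 is proved. ∎

*Note 2.* This section uses only property (3), the existence of bases, and the fact that a feasible point is left in place. Theorem 2 therefore remains true if $x^t$ minimizes $f(x^{t-1},y)$ over $y\in K_t$, where each $f(x,\cdot)$ is a finite strictly convex function on $R^n$ with its minimum at $x$.

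## LINEAR AND POLYNOMIAL INEQUALITIES

Call sets $D_1,\dots,D_k$ *independent* if each of the $2^k$ patterns of membership is realized by some point. Suppose that $\mathfrak C$ contains no independent collection of more than $d$ sets, where $d\ge1$. This means that the family $\{V(x)\}$ has Vapnik–Chervonenkis dimension at most $d$.

For half-spaces one can take $d=n$. For convex sets defined by one polynomial inequality of degree at most $p$, treating the monomials as new variables shows that one can take $d=\binom{n+p}{p}$.

**THEOREM 3.** Under this assumption,

$$N(m)\le C\,nd\,\ln^2(2n)\,\ln(2nd)\,\ln(m+1).$$

In particular, for half-spaces in $R^n$,

$$H_m\le N(m)\le C_1n^2\ln^3(2n)\,\ln(m+1).$$

We use the theorem on $\varepsilon$-nets [6, 7] in the following form. Suppose that a family of subsets of a finite probability space has Vapnik–Chervonenkis dimension at most $d$, and that $j\ge1$ points are drawn independently. Then the largest measure of a member of the family containing none of these points has expectation at most $C_2(d/j)\ln(2+j/d)$. Following an idea used in [8], we apply this to a conditional distribution, here $\mu(\,\cdot\mid W_\tau)$.

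Immediately before the $(j+1)$-th inner draw, the current point $x$ lies in the first $j$ inner draws. Thus $V(x)$ contains none of them. The next inner draw is independent of these draws and of $x$, so it is active with probability at most $C_2(d/j)\ln(2+j/d)$. We use this bound for $d<j<s$, the bound 1 for $j\le d$, and (6) for the outer draws. This gives

$$\mathbf M_\tau X\le C_3\,d\ln^2(2+s/d)+\varepsilon s.$$

Take $\varepsilon=1/(16n)$ and $s=\lceil C_4nd\ln^2(2n)\rceil$. If the absolute constant $C_4$ is large enough, each term on the right is at most $s/(16n)$. Lemma 4 then applies with $b=1+2s$ and gives the upper bounds. The lower bound is supplied by the parallel half-spaces of the first section. ∎

## CONVEX SETS IN THE PLANE

The plane contains arbitrarily large independent collections of convex sets, so Theorem 3 does not cover this case. Nevertheless, the growth is logarithmic.

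**THEOREM 4.** For the class of all nonempty closed convex sets in $R^2$,

$$H_m\le N(m)\le C\ln(m+1).$$

The lower bound has already been noted. By Theorem 2, it suffices to prove that $N(m)=o(m)$. We first study intervals of time during which the circumscribed rectangle of $K_t$, with sides parallel to the axes, does not change. Degenerate rectangles are allowed.

Let $K\subset R^2$ be compact and convex. A list of closed convex sets is called *shallow* for $K$ if the intersection $L$ of $K$ with all of them is nonempty and has the same circumscribed rectangle as $K$. Any part of a shallow list is shallow. After some of its sets have been taken, the remaining list is shallow for the current domain.

For a shallow list put

$$h(e)=\max_{y\in L}(e,y),\qquad J(p)=\{e\in R^2:\ (e,p)>h(e)\},\qquad p\in K.$$

The set $J(p)$ is an open convex cone. Since the two rectangles coincide, it does not meet the coordinate axes. It is therefore either empty or an open angle inside one open quadrant.

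**LEMMA 5.** Let $p,w,x\in K$. Then:

a) if $J(w)\subset J(p)$, then $w\in\operatorname{conv}(L\cup\{p\})$;

b) if $K'$ is closed and convex, $L\subset K'\subset K$, and $y=P_{K'}(x)$, then $J(y)\subset J(x)$.

For a), we must show that $(e,w)\le\max\{h(e),(e,p)\}$ for every $e$. If $e\notin J(p)$, then $e\notin J(w)$, and the inequality holds. If $e\in J(p)$, then $e$ is a nonnegative combination of two vectors lying on the sides of the angle $J(p)$. Each such vector $e'$ satisfies $(e',w)\le h(e')=(e',p)$. Hence $(e,w)\le(e,p)$.

For b), we may assume that $g=x-y\ne0$. We have $(g,x)>(g,y)\ge h(g)$, so $g\in J(x)$ and $g$ lies in an open quadrant. Let $e\in J(y)$. For every $\lambda>0$,

$$(g+\lambda e,\,y)>h(g)+\lambda h(e)\ge h(g+\lambda e),$$

so that $g+\lambda e\in J(y)$. Taking $\lambda$ small, we see that $J(y)$ lies in the quadrant of $g$. Therefore $(e,g)>0$, and $(e,x)>(e,y)>h(e)$. ∎

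**COROLLARY.** If a set of a shallow list contains the current point, then it contains all later points, whichever sets of the list are taken and in whatever order.

Indeed, by Lemma 5 every later point lies in the convex hull of the current point and $L$. By (3), such a set can be removed from the list without changing the path.

**LEMMA 6.** For every $x\in K$, a shallow list of five sets can be ordered so that the fifth step of the process starting from $K$ and $x$ is inactive.

Let $L$ and $J$ refer to these five sets, and put

$$z=P_L(x),\qquad g=x-z,\qquad p_i=P_{K\cap D_i}(x).$$

If $p_i=z$ for some $i$, it suffices to take $D_i$ first. Otherwise the inequality $\|x-p_i\|\le\|x-z\|$ gives

$$(g,p_i)-h(g)=(g,p_i-z)\ge\tfrac12\|p_i-z\|^2>0.$$

Thus all five angles $J(p_i)$ contain $g$.

By Lemma 1 we can number the sets so that $z=P_{K\cap D_4\cap D_5}(x)$. Among $J(p_1),J(p_2),J(p_3)$, select an angle extending farthest clockwise from $g$ and an angle extending farthest counterclockwise. After renumbering, $J(p_1)$ is not one of those selected.

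Take the sets $D_1,D_4,D_5$ in this order, and let $w$ be the resulting point. By Lemma 5b), $J(w)\subset J(p_1)$. Since $w\in K\cap D_4\cap D_5$, we also have $(g,w)\le(g,z)=h(g)$, that is, $g\notin J(w)$. The convex cone $J(w)$ therefore lies on one side of the ray through $g$. By our selection, $J(w)\subset J(p_i)$ for $i=2$ or $i=3$.

Lemma 5a) now gives $w\in\operatorname{conv}(L\cup\{p_i\})\subset D_i$. We take this set last. By the corollary, it still contains the point after the fourth step. ∎

**LEMMA 7.** Suppose that the starting point violates $v$ sets of a shallow list. Then in random order the expected number of active steps is at most $480\ln(1+v)$.

We argue by induction on $v$. By the corollary, we may remove all but the $v$ violated sets. The assertion is then clear for $v\le4$.

For $v\ge5$, let $v'$ be the number of remaining sets violated after four steps. Given the first five sets up to order, at least one of their 120 orders makes the fifth step inactive, by Lemma 6. Hence $\mathbf Mv'\le\frac{119}{120}(v-4)$, and so $\mathbf M(1+v')\le\frac{119}{120}(1+v)$. By the induction hypothesis and Jensen's inequality, the expected number of active steps is at most

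$$4+480\ln\Big(\frac{119}{120}(1+v)\Big)\le480\ln(1+v).\qquad∎$$

To complete the proof of Theorem 4, consider an arbitrary list of $m$ sets, and fix a point $z$ common to these sets and $K_0$. In every order, the path stays in the closed disk with center $z$ and radius $\|x^0-z\|$. By (3), we may intersect $K_0$ with this disk, and so assume that $K_0$ is compact.

Let $e$ be one of the four unit vectors along the axes. Apply Lemma 1 to the half-plane

$$G=\{y:\ (e,y)>\max_{w\in K_t}(e,w)\}.$$

Backwards analysis shows that this maximum changes at step $t$ with probability at most $2/t$. Hence the expected number of steps at which the circumscribed rectangle changes is at most $8H_m$.

Divide the steps into $\lceil m/T\rceil$ consecutive intervals of length at most $T=\lceil\sqrt m\,\rceil$. The intervals in which the rectangle changes contain at most $8TH_m$ steps in expectation.

For any one interval, condition on all the preceding steps and on the unordered collection of entries in the interval. This determines whether the rectangle changes there, and it leaves the order within the interval uniform. If the rectangle does not change, these entries form a shallow list, and Lemma 7 applies. Thus

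$$N(m)\le8TH_m+480\lceil m/T\rceil\ln(1+T)=o(m).$$

The linear alternative of Theorem 2 is excluded, and Theorem 4 is proved. ∎

## CONCLUSION

On the line, sequential and direct projection coincide, so $N(m)=H_m$. Together with Theorems 1 and 4, this determines the order of $N(m)$ for general convex sets in every dimension. When sequential projection is used in the method of [1], shuffling the constraints makes all but $O(\ln m)$ of the projections unnecessary, on the average, in the plane and for convex polynomial constraints of fixed degree and dimension. For general convex sets in $R^3$, no choice of order need save even one projection.

All these statements concern exact projections and exact feasibility. The polytopes of Theorem 1 are built from more than $m!$ points in all, on rapidly decreasing scales. The count for a process that ignores small violations is a different question.

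We have not tried to make the constants small, and the best threshold in Theorem 2 is not determined here. For half-spaces, the dependence on the dimension also remains open. The constraints $x_j\ge i$ give $N(m)\ge nH_{\lfloor m/n\rfloor}$, whereas Theorem 3 bounds the coefficient of $\ln m$ by a multiple of $n^2\ln^3(2n)$. It would be interesting to know whether this coefficient is of order $n$, as it is for direct projection.

## LITERATURE CITED

1. Yu. M. Ermol'ev, "On the method of generalized stochastic gradients and quasi-Féjer sequences," Kibernetika, 5, no. 2, 73–84, 1969.

2. R. Seidel, "Small-dimensional linear programming and convex hulls made easy," Discrete and Computational Geometry, 6, 1991.

3. B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," Discrete and Computational Geometry, 25, 2001.

4. G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," Mathematical Programming, 102, 2005.

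5. C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019; arXiv:1806.08865.

6. D. Haussler and E. Welzl, "ε-nets and simplex range queries," Discrete and Computational Geometry, 2, 1987.

7. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," Journal of the ACM, 36, no. 4, 1989.

8. S. Hanneke, "Refined error bounds for several learning algorithms," Journal of Machine Learning Research, 17, 2016.

9. O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," Proc. Conference on Learning Theory, 2020.

10. "Foundations and limits of risk guarantees for scenario decisions," preprint, arXiv:2612.34351, Section 6.2, 2026.
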